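# Inference of community numbers in sparse partial networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the number of communities $K$ in a network of $n$ nodes when only the edges within two steps of one individual are visible. The available Tracy-Widom theory for this problem needs a dense network, exact recovery of all memberships and $K=O(n^{1/6-\epsilon})$. We construct a polynomial-time test and a sequential estimator that need none of these conditions. If the connection probabilities are of order $\rho$, the Tracy-Widom null limit and consistency hold for every fixed block model as soon as $n\rho^{3/2}\to\infty$, although almost all nodes may then be invisible. No method is consistent for all such models under a weaker condition on $\rho$. In dense networks our results allow $K=o(n^{1/2}/\log^2n)$. They extend to degree-corrected models and to every knowledge depth $L\ge2$, where the necessary and sufficient condition becomes $n\rho\gg n^{1/(2L-1)}$.

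*Key words and phrases:* Partial network, sparse network, knowledge depth, Tracy-Widom distribution.

## 1. Introduction

Most methods for fitting a stochastic block model (SBM) take the number of communities $K$ as an input. For a fully observed network, Bickel and Sarkar (2016) and Lei (2016) tested a candidate value through the extreme eigenvalues of a residual matrix. Lei's Tracy-Widom limit concerns dense networks with $K=O(n^{1/6-\epsilon})$, which Hu et al. (2026) relaxed to $K=o(n^{1/6})$. Jin et al. (2023) and Wu et al. (2026) allow sparsity and degree heterogeneity, again with the whole network observed.

Han et al. (2024) introduced a framework in which an individual O sees only the paths of length at most $L$ that start from O. They studied community detection for $L=2$ and known $K$, and left $L=3$ open. For $L=2$, Zhu, Han and Yang (henceforth ZHY) considered the problem

$$H_0:K=K_0\quad\text{against}\quad H_1:K>K_0. \tag{1.1}$$

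They obtained Tracy-Widom null limits and a consistent estimator of $K$. Their theory assumes connection probabilities of constant order, exact recovery of every membership, and $K=O(n^{1/6-\epsilon})$. They named sparse and degree-corrected networks as directions for further work.

Sparsity is especially damaging in a partial network, because it reduces the size of the view as well as its density. Let $\rho$ be the order of the connection probabilities. When $\rho\ll n^{-1/2}$, almost all nodes have no visible edge, so their memberships cannot be recovered. The graph among the neighbors of O is fully visible, but its average degree tends to zero, so the guarantees for complete networks do not apply to it.

We show that inference remains possible down to $\rho\gg n^{-2/3}$. Put $\xi=n\rho^{3/2}$, and let $\delta$ be the relative separation between communities. Our main condition is

$$\xi\to\infty,\qquad K^2\log^4\xi=o(\delta^2\xi).$$

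Under it we derive the null distribution (Theorem 1), a power guarantee (Theorem 2) and consistency (Theorem 3). Theorem 4 shows that $\xi\to\infty$ cannot be weakened. Theorem 5 covers degree correction, and Theorem 6 identifies the threshold at every knowledge depth. Our statistic differs from that of ZHY, which is built from estimated memberships of all nodes.

The closest work in the sparse regime concerns unbalanced bipartite graphs. Florescu and Perkins (2016) found the threshold for partitioning the smaller side into two communities, and Stephan and Zhu (2023) studied long matrix completion at the same scale. For an $n\rho\times n$ matrix, this scale is $\xi\asymp1$. Ndaoud et al. (2022) and Braun and Tyagi (2023) cluster rows using a Gram matrix with its diagonal removed. They take $K$ as known and need $\xi^2$ to be at least of order $\log n$. Braun and Tyagi also assume a spectral gap, and suggest trimming as a possible way to remove the logarithm. We use these ideas in our first step. Our aim, however, is a calibrated test for an unknown $K$, without a $\log n$ factor or an eigenvalue condition.

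Section 2 describes the procedure and Section 3 states its properties. Section 4 gives the two extensions, and Section 5 discusses remaining questions. The proofs are in the Supplementary Material that follows.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1$ for the largest eigenvalue. The $i$th row of $\mathbf A$, viewed as a column vector, is $\mathbf A_i$. A submatrix is written $\mathbf A[S,S']$, and $\mathcal H(\mathbf A)$ is $\mathbf A$ with its diagonal set to zero. The positive constants $c,C$ may change between occurrences, and "w.h.p." means with probability tending to one. The symmetric $r\times r$ matrix $\mathbf G_r$ has zero diagonal and independent $N(0,1)$ entries above it. The Tracy-Widom law of index one is denoted by $TW_1$.

## 2. Methodology

### 2.1 Setup: block model and partial network

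The nodes are $0,1,\dots,n$, and O is node $0$. They have nonrandom memberships $g_i\in\{1,\dots,K\}$. The edge indicators $a_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{g_ig_j}$, where $\mathbf P$ is symmetric. All parameters may depend on $n$.

At knowledge depth $L$, an edge is visible if one of its endpoints is within distance $L-1$ of O. Until Section 4.2 we take $L=2$. Let $I$ be the set of neighbors of O, and let $J=\{1,\dots,n\}\setminus I$. Then $\mathbf X=(a_{iu})_{i\in I,u\in J}$ is observed; it is the block $\mathbf B_{12}$ of ZHY. We define the observable quantities

$$N=|I|,\qquad \zeta=(N^3/n)^{1/2},\qquad \varphi=\log\zeta .$$

Note that $\zeta\le N$. Under our assumptions, $N\asymp n\rho$ and $\zeta\asymp\xi$ w.h.p.

### 2.2 Motivation and embedding of the neighbors

A column of $\mathbf X$ has about $n\rho^2$ ones, which may be close to zero. In contrast, a neighbor of O is joined to the other neighbors by about $Nn\rho^2\asymp\xi^2$ paths of length two through $J$. We therefore compare rows through their inner products and never classify the columns.

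First split the data, using independent random choices.

- Assign each node of $J$ uniformly to one of $J_1,J_2,J_3$.
- Assign each node of $I$ to $I_2$ with probability $\frac12\sqrt{\zeta/N}$, and to $I_1$ otherwise.
- Include each node of $I_2$ in a subset $I_0$ with probability $\sqrt{\zeta/N}$.

Write $\mathbf X_t=\mathbf X[I_1,J_t]$. Obtain $\mathbf H$ from $\mathcal H(\mathbf X_1\mathbf X_1^T)$ by setting to zero all rows and columns whose sum exceeds $\zeta^2\varphi$. Let the diagonal matrix $\mathbf D$ collect the eigenvalues of $\mathbf H$ that are at least $\tau=\zeta\varphi^2$, and let $\mathbf U$ collect the corresponding orthonormal eigenvectors. Put $\mathbf V_*=\mathbf U\mathbf D^{-1/2}$, and obtain $\mathbf V$ by setting to zero the rows of $\mathbf V_*$ with squared norm above $\zeta/N$. The embedding is

$$\mathbf x_i=\sum_{u\in J_2}X_{iu}\boldsymbol\Gamma_u\quad(i\in I_2),\qquad\text{where }\boldsymbol\Gamma=\mathbf X_2^T\mathbf V. \tag{2.1}$$

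Projecting one part of the data on directions learned from another goes back to McSherry (2001) and Vu (2018).

### 2.3 Test statistic and estimation algorithm

Order $I_0$ by the farthest-first rule of Gonzalez (1985). That is, choose $i_1$ arbitrarily, and let $i_{k+1}$ maximize $\min_{j\le k}\|\mathbf x_i-\mathbf x_{i_j}\|$ over the remaining $i\in I_0$. We call these nodes anchors. If $H_0$ is true, each anchor after the first $K_0$ should belong to a community that is already represented. We check this on the unused columns $J_3$.

Choose an integer $r$, depending only on $n$ and $N$, with $2\le r\le\zeta^{1/8}$ for large $\zeta$. Put $\ell=\lfloor\sqrt N/r\rfloor$. For $s=1,\dots,r$, let $j_s^+=i_{K_0+\lceil s/2\rceil}$, and let $j_s^-$ be the anchor among $i_1,\dots,i_{K_0}$ nearest to it in the embedding. Form disjoint groups $S_1^+,S_1^-,\dots,S_r^+,S_r^-$ in turn, where $S_s^\pm$ consists of the $\ell$ unused nodes of $I_2$ nearest to $j_s^\pm$. Ties are broken by index. Define

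$$y_{su}=\sum_{i\in S_s^+}X_{iu}-\sum_{i\in S_s^-}X_{iu},\qquad u\in J_3. \tag{2.2}$$

Let $\mathbf W$ be the $r\times r$ matrix with zero diagonal and off-diagonal entries

$$W_{st}=\frac{Y_{st}}{\widehat\sigma_{st}},\qquad Y_{st}=\sum_{u\in J_3}y_{su}y_{tu},\qquad \widehat\sigma_{st}^2=\sum_{u\in J_3}y_{su}^2y_{tu}^2 .$$

As in the two-sample test of Chen and Qin (2010), only inner products of independent vectors are used. Our statistic is

$$T(K_0)=r^{1/6}\{\lambda_1(\mathbf W)-2\sqrt r\}, \tag{2.3}$$

and large values lead to rejection. We set $0/0=0$, and $T(K_0)=0$ if the construction cannot be completed.

**Algorithm 1** Estimation of $K$.

**Require:** The matrix $\mathbf X$, an integer $r$ and a threshold $t_n$.

1. Compute the embedding (2.1) and the anchors.
2. For $K_0=1,\dots,K_{\max}=\lceil\zeta^{1/2}\rceil$, compute $T(K_0)$. Stop as soon as $T(K_0)<t_n$.

**Ensure:** $\widehat K$ is the last value of $K_0$ examined.

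The algorithm runs in polynomial time and uses no knowledge of $\rho$, $\mathbf P$ or the memberships.

## 3. Asymptotic properties

We work under two assumptions.

**Assumption 1.** *For a constant $c_0>0$ and some $\rho=\rho_n\le1-c_0$, we have $c_0\rho\le P_{kl}\le\rho$ for all $k,l$. Each community contains at least $c_0n/K$ of the nodes $1,\dots,n$.*

**Assumption 2.** *Let $\delta=\rho^{-1}\min_{k\ne l}\|\mathbf P_k-\mathbf P_l\|_\infty$, with $\delta=1$ if $K=1$. Then $\xi=n\rho^{3/2}\to\infty$ and $K^2\log^4\xi=o(\delta^2\xi)$.*

When $K$ and $\delta$ are fixed, Assumption 2 says only that $\xi\to\infty$, however slowly. When $\rho$ and $\delta$ are of constant order, it says that $K=o(n^{1/2}/\log^2n)$. Hence the hypotheses of the consistency theorem of ZHY imply ours. Their null theorem has no explicit separation condition, but assumes exact recovery instead. We assume nothing about a membership estimator, and $\mathbf P$ may be singular.

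**Theorem 1.** *(Asymptotic null distribution) Suppose that Assumptions 1 and 2 hold and $K\le K_0\le K_{\max}$. If $r\to\infty$, then*

$$T(K_0)\xrightarrow{d}TW_1 .$$

*If $r$ is fixed, then $\lambda_1(\mathbf W)\xrightarrow{d}\lambda_1(\mathbf G_r)$.*

Thus, when $r\to\infty$, rejecting above the upper $\alpha$ quantile of $TW_1$ gives asymptotic size exactly $\alpha$. The limit also holds when $K_0$ overstates $K$. For the alternative, define

$$\Lambda_n=\min\left\{\frac{\delta^2\xi}{rK},\ \sqrt{\frac nK}\right\}.$$

**Theorem 2.** *(Asymptotic power guarantee) Suppose that Assumptions 1 and 2 hold and $(rK)^{3/2}=o(\delta^2\xi)$. Then $\Lambda_n\to\infty$ and, w.h.p.,*

$$T(K_0)\ge c\,r^{1/6}\Lambda_n\quad\text{for all }K_0<K .$$

The null and alternative ranges of the statistic are therefore separated, which gives consistency.

**Theorem 3.** *(Consistent estimator) Under the conditions of Theorem 2, if $t_n\to\infty$ and $t_n=o(\Lambda_n)$, then*

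$$\mathbb P(\widehat K=K)\to1 .$$

*The choice $r=t_n=\lceil\log\zeta\rceil$ meets all requirements on $r$ and $t_n$ whenever Assumptions 1 and 2 hold.*

We next consider arbitrary tests, which may use all visible edges. Let $\mathcal M(K)$ be the class of SBMs with $K$ communities that satisfy Assumption 1 with $c_0=1/4$ and a given $\rho$, have nonsingular $\mathbf P$, and have separation at least a given $\delta$. The risk of a test is

$$\mathcal R=\sup_{\mathcal M(K-1)}\mathbb P(\text{reject})+\sup_{\mathcal M(K)}\mathbb P(\text{accept}).$$

**Theorem 4.** *(Lower bound) Let $3\le K\le n$, $\rho\le3/4$ and $0<\delta\le1/4$, and put $\psi=\delta^2\xi/K$. Every test based on the partial network with $L=2$ satisfies*

$$\mathcal R\ge1-(2\psi+8\psi^2)^{1/2}-2e^{-n/(8K)} .$$

The proof uses only two matrices $\mathbf P/\rho$, which depend on $K$ and $\delta$ alone. If $\xi$ is bounded along a subsequence, a small fixed $\delta$ keeps the risk above $1/2$ along it. Hence an estimator that is consistent for all fixed block models under Assumption 1 exists **if and only if** $n\rho^{3/2}\to\infty$. For bounded $K\ge3$, the dependence on $\delta$ in Assumption 2 is also optimal up to a power of $\log\xi$.

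## 4. Extensions

### 4.1 An extension to degree-corrected models

Let $\mathbb Ea_{ij}=\theta_i\theta_jP_{g_ig_j}$ with unknown $\theta_i\in[c_0,1]$. Proportional rows of $\mathbf P$ now describe the same community, so we redefine

$$\delta=\rho^{-1}\min_{k\ne l}\inf_{t>0}\|\mathbf P_k-t\mathbf P_l\|_\infty .$$

The procedure needs two changes. In (2.1), divide $\mathbf x_i$ by $\sum_{u\in J_2}X_{iu}$. In (2.2), divide the sum over each group $S$ by $\sum_{i\in S}\sum_{u\in J_1}X_{iu}$.

**Theorem 5.** *(Degree correction) With these changes, Theorems 1–3 hold for the degree-corrected model.*

### 4.2 An extension to arbitrary knowledge depth

Return to the SBM and fix $L\ge2$. Put $\zeta_j=(N^{2j-1}/n)^{1/2}$. Let $L'$ be the smallest $j\in\{2,\dots,L\}$ with $\zeta_j\ge N^{1/6}$, or $L'=L$ if there is none. If $L'=2$, use Algorithm 1 unchanged.

If $L'\ge3$, we replace each neighbor by a set of its descendants. Assign the non-neighbors independently and uniformly to $L'-1$ sets $\mathcal L_1,\dots,\mathcal L_{L'-2},J$. For $i\in I$, put $\mathcal D_i^0=\{i\}$. Let $\mathcal D_i^t$ consist of the nodes of $\mathcal L_t$ that are adjacent to $\mathcal D_i^{t-1}$ and to no $\mathcal D_j^{t-1}$ with $j\ne i$.

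Redefine $\zeta=\min(\zeta_{L'},N^{1/6})$. For $u\in J$, set $X_{iu}=1$ if $u$ is adjacent to $\mathcal D_i^{L'-2}$ and an independent coin with success probability $\zeta/\zeta_{L'}$ succeeds. Otherwise set $X_{iu}=0$. This construction uses only visible edges. Apply Algorithm 1 with this $\mathbf X$ and $\zeta$.

**Theorem 6.** *(Threshold at depth $L$)*

*(a) Suppose that Assumption 1 holds, $K$ is fixed, and $\mathbf P=\rho\mathbf Q$ for a fixed nonsingular $\mathbf Q$. Take $r=t_n=\lceil\log\zeta\rceil$. If $(n\rho)^{2L-1}/n\to\infty$, then $T(K)\xrightarrow{d}TW_1$ and $\mathbb P(\widehat K=K)\to1$.*

*(b) For $K,\rho,\delta$ as in Theorem 4, every test based on the partial network of depth $L$ satisfies*

$$\mathcal R\ge1-\frac{2L^3\delta\max(n\rho,1)^{2L-1}}{n}-2e^{-n/(8K)} .$$

The critical average degree is therefore $n^{1/3}$ at depth two, $n^{1/5}$ at depth three, and $n^{1/(2L-1)}$ in general.

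## 5. Discussion

One individual can count the communities of a network while seeing a vanishing fraction of its nodes, and we have determined the sparsity at which this stops being possible. Several questions remain. For growing $K$, Assumption 2 and Theorem 4 differ by a factor of $K$, apart from logarithms. The lower bounds are worst-case statements for $K\ge3$, and particular models can be easier. Finally, the Tracy-Widom limit comes from a Gaussian approximation to a small matrix, and our tuning constants were chosen for the proofs. We have not studied finite-sample performance. For moderate $r$, the quantiles of $\lambda_1(\mathbf G_r)$ are the natural critical values.

## Supplementary Material

### S1 Preliminaries

Besides Chernoff bounds, we use three known results.

**Fact 1** (Matrix Bernstein inequality; Tropp, 2012, Theorem 1.6). *Let $\mathbf Y_k$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf Y_k\|\le b$. Suppose that $\sum\mathbb E\mathbf Y_k\mathbf Y_k^T$ and $\sum\mathbb E\mathbf Y_k^T\mathbf Y_k$ have norm at most $v$. Then $\|\sum\mathbf Y_k\|\le C(\sqrt{vx}+bx)$ with probability at least $1-(d_1+d_2)e^{-x}$.*

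**Fact 2** (Le et al., 2017, Theorem 2.1). *Let $\mathbf A$ be the adjacency matrix of a graph on $m$ nodes with independent edges, and let $d=m\max_{ij}\mathbb EA_{ij}$. With probability at least $1-1/m$, the following holds for every set of at most $10m/d$ nodes. If deleting the edges at these nodes leaves a matrix $\mathbf A'$ with maximal degree $d'$, then $\|\mathbf A'-\mathbb E\mathbf A\|\le C(\sqrt d+\sqrt{d'})$.*

**Fact 3** (Soshnikov, 1999; Lee and Yin, 2014). *As $r\to\infty$, $r^{1/6}\{\lambda_1(\mathbf G_r)-2\sqrt r\}\xrightarrow{d}TW_1$.*

We prove Theorems 1–3 and 5 together, for a general array that also covers Section 4.2. The *basic version* has $\theta_i\equiv1$. The *corrected version* is that of Section 4.1, with its own definition of $\delta$.

**Condition A.** The entries of $\mathbf X$ are independent Bernoulli variables with means $M_{iu}$. For a $K\times K$ matrix $\mathbf P$, not necessarily symmetric, the following hold.

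- (A1) $c\rho\le M_{iu}\le\min(C\rho,1-c)$ and $|M_{iu}-\theta_i\theta_uP_{g_ig_u}|\le C\rho\zeta^{-2}$. The ratio $M_{iu}/\theta_u$ depends on $u$ only through $g_u$.
- (A2) $|J|\le n$, $n^c\le N\le Cn\rho$, $\zeta\le N$ and $Nn\rho^2\asymp\zeta^2$.
- (A3) Each community has at least $cN/K$ rows and $cn/K$ columns.
- (A4) $\zeta\to\infty$ and $K^2\varphi^4=o(\delta^2\zeta)$.

Under Assumptions 1 and 2, $n\rho=n^{1/3}\xi^{2/3}\ge\xi$ and $K=o(\xi^{1/2})$. Chernoff bounds then show that, w.h.p., Condition A holds conditionally on the edges at O.

Put $\eta=\zeta^2/N$. Condition A implies

$$n\rho^2\asymp\eta\le\zeta,\quad N\rho\le C\eta,\quad \rho\le C\zeta/N,\quad \zeta\le N\le Cn,\quad K^2=o(\zeta). \tag{S.1}$$

In the random split, each community has an expected number of at least $c\zeta^{1/2}$ members in each part. Chernoff bounds give the following w.h.p., for all communities $k$.

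- We have $|I_2|\le\sqrt{N\zeta}$ and $c\zeta\le|I_0|\le\zeta$.
- Community $k$ has at least $cN/K$ members in $I_1$, $3\sqrt N$ in $I_2$, one in $I_0$, and $cn/K$ in each $J_t$.
- The sums of $\theta_u^2$ over its members in $J_1$ and in $J_2$ have ratio $1+o(1)$, uniformly in $k$.

We fix an arbitrary sequence of realizations with these properties. Conclusions that hold along every such sequence also hold unconditionally.

For $\mathbf f\in\mathbb R^K$, write $\mathbf f^{(t)}=(\theta_uf_{g_u})_{u\in J_t}$. Let $\boldsymbol\Pi_t$ be the orthogonal projection onto the $K$-dimensional space of these vectors. By (A1), this space contains every row of $\mathbf M[I,J_t]$. We write $\mathbf M_t=\mathbb E\mathbf X_t$.

Put $\gamma_{k,t}=1$ in the basic version, and $\gamma_{k,t}=(n\rho)^{-1}\sum_{u\in J_t}\theta_uP_{kg_u}\asymp1$ in the corrected version. If $\mathbf f=\mathbf P_k/\gamma_{k,t}-\mathbf P_l/\gamma_{l,t}$ with $k\ne l$, then $\|\mathbf f\|_\infty\ge c\delta\rho$. Hence

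$$\|\mathbf f^{(t')}\|^2\ge c\Delta^2\quad(t'=1,2,3),\qquad\text{where }\Delta^2=\delta^2\eta/K. \tag{S.2}$$

With $\kappa=(K\zeta/N)^{1/2}$, condition (A4) reads

$$\varphi^2\kappa=o(\Delta). \tag{S.3}$$

### S2 The embedding and the groups

**Lemma 1.** *W.h.p. there is a matrix $\widetilde{\mathbf M}$ of rank at most $K$ such that*

$$\|\widetilde{\mathbf M}-\mathbf M_1\|^2+\|\mathbf H-\widetilde{\mathbf M}\widetilde{\mathbf M}^T\|\le C\zeta\varphi .$$

*Proof. Case 1: $\zeta>N^{1/10}$.* Here $\log n\le C\varphi$. W.h.p. every row of $\mathbf X_1$ has at most $Cn\rho$ ones. Given such a row $i$, the $i$th row sum of $\mathcal H(\mathbf X_1\mathbf X_1^T)$ is a sum of independent Bernoulli variables with mean at most $C\zeta^2$. By Chernoff's bound, w.h.p. nothing is trimmed.

Let $\mathbf Z=\mathbf X_1-\mathbf M_1$ and $\widetilde{\mathbf M}=\mathbf X_1\boldsymbol\Pi_1=\mathbf M_1+\mathbf Z\boldsymbol\Pi_1$. Then

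$$\mathbf H-\widetilde{\mathbf M}\widetilde{\mathbf M}^T=\mathcal H(\mathbf Z\mathbf Z^T)-\mathbf Z\boldsymbol\Pi_1\mathbf Z^T+\operatorname{diag}(\mathbf Z\mathbf Z^T-\mathbf X_1\mathbf X_1^T).$$

The last matrix has entries $\sum_u(M_{iu}^2-2X_{iu}M_{iu})=O(n\rho^2)=O(\zeta)$. Write $\mathbf Z\boldsymbol\Pi_1$ as a sum over the entries of $\mathbf Z$. Fact 1, with $b=1$ and $v=C\rho\max(N,K)\le C\zeta$, gives $\|\mathbf Z\boldsymbol\Pi_1\|^2\le C\zeta\varphi$ w.h.p.

Finally, $\mathcal H(\mathbf Z\mathbf Z^T)=\sum_u\mathcal H(\mathbf z_u\mathbf z_u^T)$, where $\mathbf z_u$ are the columns of $\mathbf Z$. Each summand is centered, and its expected square is diagonal with entries at most $CN\rho^2$. Except with probability $e^{-\zeta}$, column $u$ of $\mathbf X_1$ has at most $C\zeta$ ones. On this event the summand has norm at most $\|\mathbf z_u\|^2\le C\zeta$.

Restrict each summand to this event and recenter it. W.h.p. this changes the sum by at most $nNe^{-\zeta}=o(1)$ in norm. Fact 1, with $b=C\zeta$ and $v=C\zeta^2$, now gives $\|\mathcal H(\mathbf Z\mathbf Z^T)\|\le C\zeta\varphi$ w.h.p.

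*Case 2: $\zeta\le N^{1/10}$.* Take $\widetilde{\mathbf M}=\mathbf M_1$. A column has at least $j$ ones with probability at most $(CN\rho)^j$, and

$$n(N\rho)^4\le CN^2\eta^3=C\zeta^6/N\to0. \tag{S.4}$$

So w.h.p. no column has four or more ones. The probability that some row has a one in two different columns with three ones is at most $CN\{n\rho(N\rho)^2\}^2\le C\zeta^8/N\to0$.

Following Florescu and Perkins (2016), we view columns with exactly two ones as edges. Let $F_{ij}$ count the columns of $\mathbf X_1$ with support $\{i,j\}$. Column $u$ produces an edge with probability $p_u\le C(N\rho)^2$. Its output can be coupled, with error probability at most $p_u^2$, to a Poisson$(p_u)$ number of independent edges with the same conditional law. By (S.4), $\sum_up_u^2\to0$. We may therefore treat the $F_{ij}$, $i<j$, as independent Poisson variables with means $\{1+O(\eta)\}(\mathbf M_1\mathbf M_1^T)_{ij}\asymp\eta$.

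The graph $A_{ij}=\mathbb I(F_{ij}\ge1)$ has independent edges, has $d\asymp\zeta^2$ in Fact 2, and satisfies

$$\|\mathbb E\mathbf A-\mathbf M_1\mathbf M_1^T\|\le C(N\eta^2+\eta)=o(1).$$

The probability that $\sum_j(F_{ij}-A_{ij})\ge2$ for some $i$ is at most $C(N^2\eta^3+N^3\eta^4)\to0$. Hence, w.h.p., $\mathcal H(\mathbf X_1\mathbf X_1^T)-\mathbf A$ has nonnegative entries and row sums at most $3$. Its norm is then at most $3$, before and after trimming.

A trimmed node has degree above $\zeta^2\varphi-3$ in $\mathbf A$, which for a given node has probability at most $e^{-\zeta^2}$. By Markov's inequality, w.h.p. at most $10|I_1|/d$ nodes are trimmed. Fact 2 with $d'\le\zeta^2\varphi$ completes the proof. ∎

**Lemma 2.** *Let $R=C\varphi^2\kappa$ with $C$ large enough. W.h.p. there are points $\mathbf m_1,\dots,\mathbf m_K$ at mutual distances greater than $4R$ such that the set*

$$\mathcal B=\{i\in I_2:\|\mathbf x_i-\mathbf m_{g_i}\|>R\}$$

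*has at most $\sqrt N\zeta^{-3}$ elements and does not meet $I_0$. In the corrected version, all $\mathbf x_i$ are first multiplied by $n\rho$, which does not affect the procedure.*

*Proof. Step 1: $\mathbf V$ preserves the separation.* Work on the event of Lemma 1 and put $\mathbf E=\mathbf H-\widetilde{\mathbf M}\widetilde{\mathbf M}^T$. Since $\zeta\varphi=o(\tau)$, Weyl's inequality shows that $\mathbf V_*$ has at most $K$ columns. Also $\|\mathbf V_*\|^2\le1/\tau$, so $\|\mathbf V_*\|_F^2\le K/\tau$. It follows that

$$\|\widetilde{\mathbf M}^T\mathbf V_*\|^2=\|\mathbf I-\mathbf V_*^T\mathbf E\mathbf V_*\|\le1+o(1),\qquad\|(\widetilde{\mathbf M}-\mathbf M_1)^T\mathbf V_*\|=o(1).$$

At most $KN/(\tau\zeta)$ rows of $\mathbf V_*$ are set to zero, and each row of $\mathbf M_1$ has squared norm at most $C\eta$. Thus $\|\mathbf M_1^T(\mathbf V-\mathbf V_*)\|^2\le CK\zeta/\tau^2=o(1)$, and

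$$\|\mathbf M_1^T\mathbf V-\widetilde{\mathbf M}^T\mathbf V_*\|=o(1). \tag{S.5}$$

Fix $k\ne l$ and let $\mathbf f=\mathbf P_k/\gamma_{k,2}-\mathbf P_l/\gamma_{l,2}$. Let $\mathbf w\in\mathbb R^{I_1}$ equal $(\gamma_{k,2}\sum_{j\in I_1:g_j=k}\theta_j)^{-1}$ on community $k$, minus the analogous value on community $l$, and zero elsewhere. Then $\|\mathbf w\|^2\le CK/N$, so $\sqrt\tau\|\mathbf w\|=o(\Delta)$ by (S.3). By (A1) and Lemma 1, the vector $\mathbf b=\widetilde{\mathbf M}^T\mathbf w$ satisfies

$$\|\mathbf b-\mathbf f^{(1)}\|\le\sqrt\tau\|\mathbf w\|+C\sqrt\eta\,\zeta^{-2}=o(\Delta).$$

Now $\mathbf V_*^T\widetilde{\mathbf M}\mathbf b=\mathbf D^{1/2}\mathbf U^T\mathbf w-\mathbf V_*^T\mathbf E\mathbf w$. The second term has norm $o(\Delta)$. The discarded eigenvalues of $\mathbf H$ are below $\tau$, so

$$\|\mathbf D^{1/2}\mathbf U^T\mathbf w\|^2\ge\mathbf w^T\mathbf H\mathbf w-\tau\|\mathbf w\|^2\ge\|\mathbf b\|^2-2\tau\|\mathbf w\|^2 .$$

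Together with (S.2) and (S.5), this proves the case $t=1$ of

$$\|\mathbf M_t^T\mathbf V\|\le1+o(1),\qquad\|\mathbf V^T\mathbf M_t\mathbf f^{(t)}\|\ge\{1-o(1)\}\|\mathbf f^{(t)}\|, \tag{S.6}$$

uniformly in $k\ne l$. By the last property of the split, the map $\mathbf h^{(1)}\mapsto\mathbf h^{(2)}$, $\mathbf h\in\mathbb R^K$, changes inner products of unit vectors by $o(1)$. It sends each row of $\mathbf M_1$ to the same row of $\mathbf M_2$. Hence (S.6) also holds for $t=2$.

*Step 2: bounds on $\boldsymbol\Gamma$.* Condition on $\mathbf V$, so that $\mathbb E\boldsymbol\Gamma=\mathbf M_2^T\mathbf V$. We have

$$\mathbb E\|\boldsymbol\Pi_2(\boldsymbol\Gamma-\mathbb E\boldsymbol\Gamma)\|_F^2\le C\rho K\|\mathbf V\|_F^2\le CK^2/\tau\to0 .$$

By (S.6) and (S.2), w.h.p. $\|\boldsymbol\Pi_2\boldsymbol\Gamma\|\le2$, and the points $\mathbf m_k=\boldsymbol\Gamma^T\mathbf P_k^{(2)}/\gamma_{k,2}$ are at mutual distances at least $c\Delta$. By (S.3), $c\Delta>4R$ for large $n$.

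By (S.1), $\rho\,\mathbb E\|\boldsymbol\Gamma\|_F^2\le CK(\rho+\eta/\tau)\le C\kappa^2$. Markov's inequality gives, w.h.p., the first of the bounds

$$\rho\|\boldsymbol\Gamma\|_F^2\le\varphi\kappa^2,\qquad\max_u\|\boldsymbol\Gamma_u\|\le C\varphi\kappa. \tag{S.7}$$

For the second, note that each row of $\mathbf V$ has norm at most $\kappa$. In Case 2 of Lemma 1, (S.4) shows that w.h.p. each $\boldsymbol\Gamma_u$ is a sum of at most three such rows. In Case 1, each row of $\mathbb E\boldsymbol\Gamma$ is repeated at least $cn/K$ times up to factors of constant order, so $\|\mathbb E\boldsymbol\Gamma_u\|\le C\sqrt{K/n}\le C\kappa$. Fact 1, with $b=\kappa$, $v=C\rho K/\tau\le C\kappa^2$ and $x=C\varphi$, then bounds all the deviations by $C\varphi\kappa$.

*Step 3: individual nodes.* Condition on $\boldsymbol\Gamma$, which is independent of the rows in $I_2$. By (A1) and $\|\boldsymbol\Pi_2\boldsymbol\Gamma\|\le2$, the sum in (2.1) has mean within $C\sqrt\eta\,\zeta^{-2}\le C\kappa$ of $\theta_i\gamma_{g_i,2}\mathbf m_{g_i}$. By Fact 1 and (S.7), it is within $C\varphi^2\kappa$ of its mean, except with probability $\zeta^{-5}$.

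In the corrected version we divide this sum by $(n\rho)^{-1}\sum_{u\in J_2}X_{iu}$. Except with probability $\zeta^{-5}$, the divisor equals $\theta_i\gamma_{g_i,2}+O\{\zeta^{-2}+\sqrt{\varphi/(n\rho)}\}$. Since $\|\mathbf m_k\|\le C\sqrt\eta$, the additional error is at most $C\sqrt\varphi\,\kappa$.

In both versions, $\mathbb P(i\in\mathcal B\mid\boldsymbol\Gamma)\le\zeta^{-4}$. The lemma follows from Markov's inequality and the bounds on $|I_0|$ and $|I_2|$. ∎

Put $\nu=\ell\rho$ and $\sigma=\sqrt n\,\nu$. Then

$$\sigma\asymp\zeta/r,\qquad(1+\nu)/\sigma=\sigma^{-1}+n^{-1/2}\le C\zeta^{-1/2}. \tag{S.8}$$

In the corrected version we multiply all $y_{su}$ by $n\nu$, which leaves $\mathbf W$ unchanged. Let $\mathcal F$ be generated by $\mathbf X[I,J_1\cup J_2]$.

**Lemma 3.** *On an event in $\mathcal F$ with probability tending to one, the following hold for all $K_0\le K_{\max}$.*

*(a) If $K_0\ge K$, then $j_s^+$ and $j_s^-$ are in the same community for every $s$. If $K_0<K$, they are in different communities for $s=1,2$.*

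*(b) Given $\mathcal F$, the $y_{su}$ are independent. The centered variables $z_{su}=y_{su}-\mathbb Ey_{su}$ satisfy $v_{su}:=\mathbb Ez_{su}^2\asymp\nu$ and $\mathbb Ez_{su}^4\le C\nu(1+\nu)$.*

*(c) If $j_s^+$ and $j_s^-$ are in communities $k$ and $l$, then, given $\mathcal F$,*

$$\mathbb Ey_{su}=\ell\theta_u\left(\frac{P_{kg_u}}{\gamma_{k,1}}-\frac{P_{lg_u}}{\gamma_{l,1}}\right)+e_{su},\qquad e_{su}^2\le\frac{C\nu\varphi}{\zeta},\qquad\sum_ue_{su}^2\le\frac{C\sigma\varphi}{\sqrt\zeta}.$$

*Proof.* Work on the event of Lemma 2. Two nodes of $I_2\setminus\mathcal B$ are within distance $2R$ if and only if they are in the same community. The set $I_0$ avoids $\mathcal B$ and meets every community. Hence $i_1,\dots,i_K$ lie in distinct communities, which gives (a).

Each community has at least $2\sqrt N\ge2r\ell$ members in $I_2\setminus\mathcal B$. Whenever a group is formed, at least $\ell$ unused nodes are therefore within $2R$ of its anchor. Any selected node from another community must belong to $\mathcal B$, and $|\mathcal B|\le\ell\zeta^{-2}$. So a group $S$ with anchor in community $k$ satisfies

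$$\sum_{i\in S}M_{iu}=\ell\,\bar\theta_S\,\theta_uP_{kg_u}+O(\nu\zeta^{-2}),\qquad\bar\theta_S=\ell^{-1}\sum_{i\in S}\theta_i .$$

In the corrected version, the divisor for $S$ is $(n\nu)^{-1}\sum_{i\in S}\sum_{u\in J_1}X_{iu}$. The entries $\mathbf X[I_2,J_1]$ played no part in choosing the groups, and there are at most $2rK_{\max}\le\zeta$ groups. By Chernoff's bound, w.h.p. every divisor equals $\bar\theta_S\gamma_{k,1}+O\{\zeta^{-2}+\sqrt{\varphi/(n\nu)}\}$.

In both versions we obtain $e_{su}^2\le C(\nu^2\zeta^{-4}+\nu\varphi/n)$, and (c) follows from (S.1) and (S.8). Finally, $z_{su}$ is a sum of $2\ell$ independent centered Bernoulli variables, with variances of order $\rho$ and weights of constant order. Different pairs $(s,u)$ use disjoint entries of $\mathbf X$. This gives (b). ∎

In Sections S3 and S4 we condition on $\mathcal F$ and work on the event of Lemma 3.

### S3 Proof of Theorem 1

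*Step 1: removing the bias and the estimated variances.* Since $K_0\ge K$, we have $\mathbb Ey_{su}=e_{su}$. Put $\sigma_{st}^2=\sum_uv_{su}v_{tu}\asymp\sigma^2$. Let $\mathbf W^*$ have zero diagonal and off-diagonal entries $\sigma_{st}^{-1}\sum_uz_{su}z_{tu}$. Then

$$Y_{st}-\sigma_{st}W^*_{st}=\sum_u(e_{su}e_{tu}+e_{su}z_{tu}+z_{su}e_{tu}).$$

By Lemma 3 and (S.8), this has second moment at most $C\sigma^2\varphi^2/\zeta$. Moreover,

$$\mathbb E\widehat\sigma_{st}^2=\{1+O(\varphi/\zeta)\}\sigma_{st}^2,\qquad\operatorname{Var}(\widehat\sigma_{st}^2)\le Cn\nu^2(1+\nu)^2\le C\sigma^4/\zeta .$$

Hence $\max_{s\ne t}|\widehat\sigma_{st}/\sigma_{st}-1|=O_p(r\zeta^{-1/2})$. Since $\|\mathbf W^*\|_F=O_p(r)$ and $r\le\zeta^{1/8}$,

$$\|\mathbf W-\mathbf W^*\|_F=O_p(r^2\varphi\zeta^{-1/2})=o_p(r^{-1/6}). \tag{S.9}$$

*Step 2: Gaussian comparison.* We use Lindeberg's replacement method; see Chatterjee (2006). Write $\mathbf W^*=\sum_u\mathbf A^u$, where $A^u_{st}=z_{su}z_{tu}/\sigma_{st}$ for $s\ne t$. These matrices are independent and centered, and the entries of $\mathbf A^u$ above the diagonal are uncorrelated. Let $\mathbf N^u$ be independent centered Gaussian matrices with the same covariances. Then $\sum_u\mathbf N^u$ has the law of $\mathbf G_r$.

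Every $r\times r$ matrix satisfies $\|\mathbf A\|^3\le\|\mathbf A\|_F^3\le r\sum_{s,t}|A_{st}|^3$. Also $\mathbb E|z_{su}|^3\le C\nu\sqrt{1+\nu}$ by the Cauchy-Schwarz inequality. Therefore

$$\sum_u\left(\mathbb E\|\mathbf A^u\|^3+\mathbb E\|\mathbf N^u\|^3\right)\le\frac{Cr^3n\nu^2(1+\nu)}{\sigma^3}\le Cr^3\zeta^{-1/2}. \tag{S.10}$$

Put $h=r^{-1/6}/\varphi$, $\beta=\varphi/h$ and $F_\beta(\mathbf A)=\beta^{-1}\log\operatorname{tr}e^{\beta\mathbf A}$. Since $\log r\le\varphi$, we have $0\le F_\beta-\lambda_1\le h$. For symmetric $\mathbf A$ and $\mathbf B$, let $p(t)=\operatorname{tr}e^{\beta(\mathbf A+t\mathbf B)}$. Duhamel's formula and Hölder's inequality for Schatten norms give $|p^{(j)}(t)|\le\beta^j\|\mathbf B\|^jp(t)$. So for $j\le3$, the $j$th derivative of $F_\beta$ in direction $\mathbf B$ is bounded by $C\beta^{j-1}\|\mathbf B\|^j$.

Fix a smooth nonincreasing $\Phi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\Psi_x=\Phi\{(F_\beta-x)/h\}$. Then

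$$\mathbb I(\lambda_1\le x-h)\le\Psi_x\le\mathbb I(\lambda_1\le x+h),$$

and the third derivative of $\Psi_x$ in direction $\mathbf B$ is bounded by $C\beta^3\|\mathbf B\|^3$.

Replace the $\mathbf A^u$ by the $\mathbf N^u$ one at a time and expand to second order. The first two moments match, so (S.10) gives

$$\sup_x|\mathbb E\Psi_x(\mathbf W^*)-\mathbb E\Psi_x(\mathbf G_r)|\le C\varphi^6r^{7/2}\zeta^{-1/2}\le C\varphi^6\zeta^{-1/16}\to0 .$$

Since $r^{1/6}h\to0$, this and (S.9) show that the Lévy distance between the laws of $T(K_0)$ and $r^{1/6}\{\lambda_1(\mathbf G_r)-2\sqrt r\}$ tends to zero. This proves the claim for fixed $r$. Fact 3 gives the claim for $r\to\infty$. It also follows that $T(K)=O_p(1)$ for every admissible sequence $r$. ∎

### S4 Proofs of Theorems 2, 3 and 5

Fix $K_0<K$. The contrasts $s=1,2$ use the same two anchors, which lie in different communities. By Lemma 3, $\mathbb Ey_{su}=\mu_u+e_{su}$ for $s=1,2$, with a common $\mu_u$. Put $\Theta=\sum_u\mu_u^2$. By (S.2) and (S.8),

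$$\Theta/\sigma\ge c\delta^2\sigma/K\ge c\delta^2\zeta/(rK).$$

The condition $(rK)^{3/2}=o(\delta^2\zeta)$ thus implies $rK(\sigma/\Theta)^2\to0$. Since $\mu_u/\theta_u$ is constant on communities, we also have $\max_u\mu_u^2\le C\Theta K/n$.

Lemma 3 gives $\sum_ue_{su}^2=o(\Theta)$. Hence $\mathbb EY_{12}\ge\Theta/2$ and $\operatorname{Var}(Y_{12})\le C(\sigma^2+\nu\Theta)$. By Chebyshev's inequality,

$$\mathbb P(Y_{12}<\Theta/4)\le C\left(\frac{\sigma^2}{\Theta^2}+\frac{\sigma}{\sqrt n\,\Theta}\right)=o(1/K).$$

Let $q_u=\nu+\mu_u^2$ and $\bar\sigma^2=\sigma^2+\Theta^2K/n$. For $s=1,2$, we have $\mathbb Ey_{su}^2\le Cq_u$ and $\mathbb Ey_{su}^4\le Cq_u(1+q_u)$. Also $\sum_uq_u^2\le C\bar\sigma^2$. Thus $\mathbb E\widehat\sigma_{12}^2\le C\bar\sigma^2$ and

$$\operatorname{Var}(\widehat\sigma_{12}^2)\le C\bar\sigma^2(1+\nu+\Theta K/n)^2\le C\bar\sigma^4(\zeta^{-1}+K/n).$$

Since $K^2=o(\zeta)$, we get $\widehat\sigma_{12}\le C\bar\sigma$ except with probability $o(1/K)$.

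These bounds are uniform in $K_0<K$. By a union bound, w.h.p. all such $K_0$ satisfy

$$\lambda_1(\mathbf W)\ge W_{12}\ge c\Theta/\bar\sigma\ge c\Lambda_n .$$

Finally, $\Lambda_n/\sqrt r\to\infty$, by the condition on $r$ and because $\sqrt{n/K}\ge c\zeta^{1/4}$. This proves Theorem 2.

For Theorem 3, note that $K\le K_{\max}$ for large $n$. By Theorem 2, w.h.p. the algorithm does not stop before $K$. Since $T(K)=O_p(1)$ and $t_n\to\infty$, w.h.p. it stops at $K$. If $r=t_n=\lceil\varphi\rceil$, then (A4) gives $(rK)^{3/2}=o(\delta^2\zeta)$ and $\Lambda_n/\varphi^3\to\infty$, as required.

Sections S1–S4 cover the corrected version as well, so Theorem 5 is also proved. ∎

### S5 Proof of Theorem 4

Divide $\{1,\dots,n\}$ into $K$ parts whose sizes differ by at most one. Merge the last two into a set $\mathcal C$, whose size $m$ lies in $[n/K,4n/K]$. Put O in the first part, so that O is not in $\mathcal C$. Under $\mathbb P_0$, the connection probability is $\rho/2$ within these $K-1$ communities and $\rho/4$ between them.

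Under $\mathbb P_1$, draw independent uniform signs $\epsilon_i$, $i\in\mathcal C$, and change the probabilities inside $\mathcal C$ to $\rho(1+\delta\epsilon_i\epsilon_j)/2$. The quadratic form of the resulting $K\times K$ matrix $\mathbf P/\rho$ is

$$\tfrac14\Big(\sum_kx_k\Big)^2+\tfrac14\sum_{k\le K-2}x_k^2+\tfrac14(x_{K-1}+x_K)^2+\tfrac\delta2(x_{K-1}-x_K)^2 .$$

So this matrix is nonsingular, and its separation is $\delta$. The null model belongs to $\mathcal M(K-1)$. The alternative belongs to $\mathcal M(K)$ unless one sign occurs fewer than $m/4$ times, which has probability at most $2e^{-m/8}$. Therefore

$$\mathcal R\ge1-\mathrm{TV}-2e^{-n/(8K)}, \tag{S.11}$$

where TV is the total variation distance between the laws of the visible network under $\mathbb P_0$ and $\mathbb P_1$.

The set $I$ has the same law under both measures and is independent of the signs. Condition on it and let $a=|I\cap\mathcal C|$. Put $b=\delta^2\rho/(2-\rho)\le\delta^2\rho$. The second moment of the likelihood ratio under $\mathbb P_0$ equals $\mathbb E\prod(1+b\epsilon_i\epsilon_j)$, where the product runs over pairs in $\mathcal C$ that meet $I$.

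Let $U$ and $U'$ be the sums of the signs over $\mathcal C\cap I$ and $\mathcal C\setminus I$, and let $x=a(b+b^2m)$. For $x\le1/2$, the sub-Gaussian bounds for sums of signs show that the second moment is at most

$$\mathbb Ee^{bU^2/2+bUU'}\le\mathbb Ee^{(b+b^2m)U^2/2}\le(1-x)^{-1/2}\le1+x .$$

The conditional total variation distance is therefore at most $\sqrt{2x}$, a bound that is trivial for $x>1/2$. Since $\mathbb Ea=m\rho/4\le n\rho/K$, we have $\mathbb Ex\le\psi+4\psi^2$. Jensen's inequality and (S.11) finish the proof. ∎

### S6 Proof of Theorem 6

*Part (a).* It suffices to verify Condition A w.h.p., conditionally on the edges and choices that define the rows and columns. W.h.p. $N\asymp n\rho$, so $N\ge n^c$, and each community has at least $cN$ members in $I$. If $L'=2$, then $\xi\to\infty$ and Section S1 applies directly.

Let $L'\ge3$. Then $\zeta_{L'-1}<N^{1/6}$, which gives

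$$N^{L'-1}/n\le N^{7/3-L'}\le N^{-2/3}. \tag{S.12}$$

Let $\mathbf C_t$ be the diagonal matrix of community sizes in $\mathcal L_t$. W.h.p. these sizes, and those in $J$, are of order $n$. We claim that w.h.p., for all $i\in I$, all $k$ and $1\le t\le L'-2$,

$$|\{v\in\mathcal D_i^t:g_v=k\}|=\{1+O(N^{-1/3})\}(\mathbf P\mathbf C_1\cdots\mathbf P\mathbf C_t)_{g_ik}\asymp N^t. \tag{S.13}$$

Proceed by induction on $t$, conditioning on the earlier layers. The sets $\mathcal D_j^{t-1}$ are disjoint and have total size $O(N^t)$. The nodes of community $k$ in $\mathcal L_t$ therefore join $\mathcal D_i^t$ independently, each with probability

$$\{1+O(\rho N^t)\}\sum_{v\in\mathcal D_i^{t-1}}P_{g_vk}.$$

By (S.12), $\rho N^t\le CN^{-2/3}$. The expected count is at least $cN$, so a relative deviation of $N^{-1/3}$ has probability at most $2\exp(-cN^{1/3})$. A union bound proves (S.13).

Condition on all the sets $\mathcal D_i^t$. The pairs between $\mathcal L_{L'-2}$ and $J$ have not been examined, and the sets $\mathcal D_i^{L'-2}$ are disjoint. So the $X_{iu}$ are independent. Their means depend on $u$ only through $g_u$, and equal $\{1+O(N^{-1/3})\}\widetilde P_{g_ig_u}$, where

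$$\widetilde{\mathbf P}=\frac{\zeta}{\zeta_{L'}}\mathbf P\mathbf C_1\cdots\mathbf P\mathbf C_{L'-2}\mathbf P,\qquad\widetilde P_{kl}\asymp\widetilde\rho:=\frac{\zeta}{\sqrt{Nn}} .$$

We check Condition A for $\widetilde{\mathbf P}$ and $\widetilde\rho$. Condition (A1) holds because $N^{-1/3}\le\zeta^{-2}$ and $\widetilde\rho\to0$. In (A2), the inequality $N\le n\widetilde\rho$ is equivalent to $\zeta_2\le\zeta$, which holds because $L'\ge3$. The rest of (A2), and (A3), are immediate. Finally, $\widetilde{\mathbf P}/\widetilde\rho$ is a scalar of constant order times a product of copies of $\mathbf Q$ and the matrices $\mathbf C_t/n$. Its smallest singular value is thus bounded below, and so is its row separation. As $K$ is fixed and $\zeta\to\infty$, (A4) follows. Sections S2–S4 now apply, with $\zeta$ in place of $\xi$.

*Part (b).* Use $\mathbb P_0$ and $\mathbb P_1$ from Section S5; inequality (S.11) holds at every depth. We couple the two laws by a random-cluster construction, of the kind used for broadcasting on trees by Evans et al. (2000).

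Independently, declare each pair in $\mathcal C$ *marked* with probability $\delta\rho$, an *ordinary edge* with probability $(1-\delta)\rho/2$, and empty otherwise. All other pairs are ordinary edges with their usual probabilities. A marked pair becomes an edge if its bit equals $+1$. Independent uniform bits produce $\mathbb P_0$, and the bits $\epsilon_i\epsilon_j$ produce $\mathbb P_1$.

Let $\mathcal G^+$ be the graph of ordinary edges and marked pairs. It contains the true graph, and its edges are independent with probabilities at most $\rho$. Call a marked pair *exposed* if it has an endpoint within $\mathcal G^+$-distance $L-1$ of O. The visible network is determined by $\mathcal G^+$, the marks and the bits of the exposed pairs. On any forest, the products $\epsilon_i\epsilon_j$ are independent and uniform. Hence

$$\mathrm{TV}\le\mathbb P(\text{the exposed pairs contain a cycle}).$$

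Take a breadth-first tree of $\mathcal G^+$ rooted at O. Deleting O splits this tree into branches. A cycle of exposed pairs avoids O and contains a pair outside the tree. After each branch is contracted to a point, its non-tree pairs form a closed trail. This trail contains a cycle of $j\ge1$ exposed non-tree pairs through $j$ distinct branches, where $j=1$ means a loop.

In each of these branches, consider the tree paths from O to the two endpoints, which may coincide. Their lengths $h,h'$ are at most $L$, and they share $h''\ge1$ initial edges. There are at most $L^3$ choices of $(h,h',h'')$, and the two paths contain at most $h+h'-1$ nodes other than O. The endpoint depths of an exposed pair sum to at most $2L-1$. So all these paths together form a tree with $v\le(2L-2)j$ nodes besides O, and $v$ edges.

Put $d=\max(n\rho,1)$. For each of the at most $L^{3j}$ shapes, the expected number of copies is at most

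$$n^v\rho^v(\delta\rho)^j\le(\delta d^{2L-1}/n)^j .$$

With $\chi=L^3\delta d^{2L-1}/n$, we obtain $\mathrm{TV}\le\min(1,\sum_{j\ge1}\chi^j)\le2\chi$. Substituting into (S.11) proves (b). ∎
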